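# Short Proofs of Approximation Guarantees for Dynamic Assortment Optimization under MNL Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller stocks inventory once and sells to customers who substitute according to the multinomial logit (MNL) model. Sun, Udwani and Shen gave constant-factor approximations for two versions of this problem: (1) every product in stock is displayed, and (2) the seller personalizes the display. We prove all of their approximation guarantees for these two problems by short, self-contained arguments. The first version follows from one inequality between expected sales and expected no-purchases. The second follows from one comparison between two vectors of MNL weights. In each version a single proof covers deterministic and random numbers of customers, and several of the constants improve.

## 1. Introduction

When a product sells out, its demand moves to the products that remain. The value of a unit of inventory therefore depends on everything else in stock, and even evaluating a stocking decision is difficult. Dynamic assortment optimization asks for the initial inventory that maximizes expected revenue under this kind of substitution.

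There are two standard regimes. Without personalization (DA), each customer sees whatever is in stock. With personalization (DAP), the seller observes the customer's type and chooses what to show. In both, the number $T$ of customers may be random.

Sun, Udwani and Shen (2024), henceforth SUS, obtained constant factors for both regimes under MNL choice. Their proofs rest on a detailed study of a fluid consumption process and of how a linear program responds to added inventory. We show that their guarantees can be proved without studying either.

### 1.1. Main Results

The main result of SUS is the set of guarantees in their Table 1 (their Theorems 6, 7 and 11), together with its budget versions (their Theorems 8 and 9). The following theorem contains all of them. IFR stands for increasing failure rate.

**Theorem 1.** *For every $\epsilon\in(0,1)$, the following factors are achievable in polynomial time.*

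*(i) For DA with deterministic or IFR $T$: $\frac12-\epsilon$, under a cardinality or a budget constraint.*

*(ii) For DAP with any known distribution of $T$: $\frac12(1-\frac1e)-\epsilon$ under a cardinality constraint, and $\frac13(1-\frac1e)-\epsilon$ under a budget constraint.*

| Setting | Cardinality | Budget |
|---|---|---|
| DA, deterministic $T$ | $0.474\to\frac12$ | $0.319\to\frac12$ |
| DA, IFR $T$ | $0.268\to\frac12$ | $0.188\to\frac12$ |
| DAP, deterministic $T$ | $\frac12(1-\frac1e)$, unchanged | $\frac13(1-\frac1e)$, unchanged |
| DAP, arbitrary $T$ | $\frac14\to\frac12(1-\frac1e)$ | $\frac16\to\frac13(1-\frac1e)$ |

*Table 1. Arrows lead from the factor of SUS to that of Theorem 1. The term $-\epsilon$ is omitted.*

### 1.2. Key Algorithmic Ideas

**Ideas for DA.** Let $\mu=\mathbb E[T]$. We show that a product with MNL weight $v_i$ and $c_i$ units sells, per expected no-purchase, at least as much as an inexhaustible product of weight $(1/v_i+\mu/c_i)^{-1}$. This holds whatever else is stocked. The algorithm then fixes a price threshold and maximizes a separable concave function.

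This inequality replaces the two structural lemmas of SUS on the fluid process, their coupling, and their two factor-revealing programs. Nothing has to be rounded, and short horizons need no separate treatment.

**Ideas for DAP.** As in SUS, we scan the products by decreasing price and keep the units whose gain reaches a threshold. However, we record each decision as a fractional MNL weight and never revise it. Each gain then has a closed form, and the outcome can be compared directly with the optimum.

This replaces the submodular-order theorem of SUS for the value of the linear program, its extension to fractional allocations, and the interleaving inequality that they import. A time-indexed relaxation lets one algorithm and one policy serve every distribution of $T$.

### 1.3. Related Work

Before SUS, constant factors were given by Aouad et al. (2018) for DA and by Bai et al. (2025) for DAP.

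For cardinality-constrained DA, later papers have improved the constants. Feldman et al. (2026) obtain $0.486$ for deterministic $T$ and $0.4328$ for IFR $T$, by a reduction that applies to general substitutable choice models. They use a linear program over assortments, a static assortment oracle, separate truncated-demand estimates for the two cases, and dependent rounding. Section 3 is specific to MNL and uses none of these.

Sun and Udwani (2026) report that Zuo et al. (2026a) reach $\frac12-\epsilon$ for deterministic $T$, and that Zuo et al. (2026b) reach $1-\frac1e-\epsilon$ for deterministic $T$ and $\frac12-\epsilon$ for IFR $T$. We therefore claim no new constant for DA. We know these two papers only through that report, so we cannot compare proofs with them or exclude an overlap with Section 3.

For DAP, we know of no other proof of the SUS guarantees. The reduction of Feldman et al. (2026) gives $0.243$ and $0.2164$ under MNL. The factor $\frac12(1-\frac1e)-\epsilon$ for arbitrary $T$ appears to be new.

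Several ingredients are borrowed.

- Splitting revenue at a threshold comes from prophet inequalities (Samuel-Cahn 1984; Goyal et al. 2023 for MNL). The computation (5) follows Lemma 2 of El Housni and Hennebelle (2026), which concerns a single customer.
- The threshold scan and its case analysis, including the budget case, follow Udwani (2025). See also Badanidiyuru et al. (2014) and Désir et al. (2020). Dividing each unit among customer types during the scan is an idea of SUS.
- Lemma 1 is the sales-based description of MNL (Topaloglu 2013, Gallego et al. 2015).
- Our DAP relaxation is the choice-based form of the fluid approximation of Bai et al. (2023). See also Aouad and Ma (2022).
- The sampling policy and its factor $1-\frac1e$ for deterministic $T$ appear in Ma et al. (2021) and in SUS.

We prove each of these in the form we need.

### 1.4. Outline

Section 2 sets up the models and relaxations. Sections 3 and 4 prove Theorem 1 under a cardinality constraint. Section 5 treats budgets, unbounded horizons and a stronger benchmark. Section 6 concludes.

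## 2. Models, Structural Properties and Fluid Relaxations

### 2.1. Problem Formulations

There are $n$ products with prices $r_1\ge\dots\ge r_n\ge0$. An inventory $c\in\mathbb Z_+^n$ is *feasible* if $\sum_i b_ic_i\le B$, where we may assume $0<b_i\le B$. A cardinality constraint is the case where $b_i=1$ and $B$ is an integer $K$.

A customer with weights $v\in\mathbb R_+^n$ who is shown a set $S$ chooses $i\in S\cup\{0\}$ with probability $\phi(i,S)=v_i/(1+\sum_{j\in S}v_j)$. Option $0$ is no purchase and has $v_0=1$. We put $\phi(i,S)=0$ for products $i\notin S$. The number $T$ of customers is independent of their types and choices, and has mean $\mu\in(0,\infty)$.

**The DA problem.** All customers have the same weights $v_i>0$ and see every product in stock. We assume that $T$ is IFR: the ratio $\mathbb P(T\ge t+1)/\mathbb P(T\ge t)$ is nonincreasing over the integers $t\ge0$ where it is defined. A deterministic $T$ is IFR. Multiplying these ratios gives $\mathbb P(T\ge t+j)\le\mathbb P(T\ge t)\,\mathbb P(T\ge j)$, and summing over $j\ge1$ gives the classical inequality

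$$\mathbb E[(T-t)^+]\le\mu\,\mathbb P(T\ge t)\qquad(t\in\mathbb Z_+).\tag{1}$$

We use nothing else about the distribution.

**The DAP problem.** Customer $t$ independently has type $k\in\{1,\dots,m\}$ with probability $\lambda_{kt}$, and each type has its own weight vector. A policy sees the past and the current type, does not know $T$ in advance, and shows a subset of the products in stock. Until Section 5.2, $T$ has a largest possible value $H$, and the input lists $\lambda_{kt}$ for $t\le H$.

In each problem, OPT denotes the optimal expected revenue.

### 2.2. Fractional Weights

For $w\in\mathbb R_+^n$, write

$$|w|=\sum_iw_i,\qquad q(w)=\frac{w}{1+|w|},\qquad R(w)=\sum_ir_iq_i(w).$$

For a vector $q$ of purchase probabilities, let $q_0=1-|q|$. The substitution $w=q/q_0$ shows that

$$P(v):=\{q(w):0\le w\le v\}=\{q\ge0:\ q_i\le v_iq_0\text{ for all }i\}.$$

This set is a polytope, and it is closed under decreasing coordinates toward zero.

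**Lemma 1.** *$P(v)$ is the set of purchase-probability vectors obtained by showing a random assortment.*

*Proof.* Each fixed assortment gives a point of the convex set $P(v)$. Conversely, let $0\le w\le v$ and $S(x)=\{i:w_i>xv_i\}$, so that $\int_0^1v_i\mathbf 1\{i\in S(x)\}\,dx=w_i$. Draw $x\in[0,1]$ with density $(1+\sum_{j\in S(x)}v_j)/(1+|w|)$ and show $S(x)$. Then product $i$ is bought with probability $w_i/(1+|w|)$. ∎

Direct calculation gives, for $d\in\mathbb R_+^n$,

$$R(w+d)=R(w)+\sum_i\frac{d_i}{1+|w|+|d|}\,\bigl(r_i-R(w)\bigr).\tag{2}$$

Increasing a single coordinate $w_i$ by $\delta\ge0$ is called a *raise of size* $z=\delta/(1+|w|+\delta)$. It turns $q(w)$ into $(1-z)q(w)+ze_i$, where $e_i$ is the $i$th unit vector. Thus it changes revenue by $z(r_i-R(w))$, increases $q_i$ by at most $z$, and increases no other $q_j$. The size is continuous and increasing in $\delta$.

### 2.3. Fluid Objectives

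Both relaxations involve *classes* $a$, each with a mass $\lambda_a>0$, a multiplier $\pi_a>0$ and weights $v^a$.

- For DA there is one class, with mass $\mu$, multiplier $1$ and weights $v$.
- For DAP there is a class $a=(t,k)$ whenever $t\le H$ and $\lambda_{kt}>0$. It has mass $\lambda_{kt}$, multiplier $\mathbb P(T\ge t)$ and the weights of type $k$.

A *plan* for an inventory $c$ is a family of vectors $0\le w^a\le v^a$ whose *planned sales* satisfy

$$\sum_a\lambda_a\,q_i(w^a)\le c_i\quad\text{for every }i.\tag{3}$$

Its *value* is $\sum_a\pi_a\lambda_aR(w^a)$. Let $F^*$ be the largest value of a plan for a feasible inventory.

**Lemma 2.** *In both problems, $\mathrm{OPT}\le F^*$.*

*Proof.* In DA, the vector of expected sales divided by $\mu$ is an average of points of $P(v)$. It therefore defines a plan, whose value is the expected revenue.

In DAP, run a given policy for $H$ customers. Since the policy does not know $T$, the real season is a prefix of this run, of independent length $T$. For $a=(t,k)$, the purchase probabilities of customer $t$ conditional on type $k$ form a point of $P(v^a)$. These points satisfy (3), because the run sells at most $c_i$ units of product $i$. Their value is the policy's expected revenue. ∎

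**Guessing the value.** Let $L$ be the best value of a plan for a feasible inventory containing only one product. It is found by solving $n$ fractional knapsack problems. Setting all but one product's purchase probabilities to zero turns a plan into such a plan, so $L\le F^*\le nL$. We may assume $L>0$.

The algorithms try every $Z=L(1+\epsilon)^j\le nL$ with $j\in\mathbb Z_+$. One of these guesses is *correct*, meaning that

$$(1-\epsilon)F^*\le Z\le F^*.$$

## 3. Dynamic Assortment without Personalization

### 3.1. Choosing the Inventory

For a price threshold $\tau>0$, define

$$\hat v_i(x)=\frac{v_ix}{x+\mu v_i},\qquad G_\tau(c)=\sum_i(r_i-\tau)^+\,\hat v_i(c_i).$$

**Algorithm 1.**

1. For each guess $Z$, put $\tau=Z/(2\mu)$. Find a feasible $c$ that maximizes $G_\tau$ and stocks no product with $r_i\le\tau$.
2. Accept the guess if $G_\tau(c)\ge\tau$.
3. Return the inventory of the largest accepted guess.

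Each $\hat v_i$ is increasing and concave. Under a cardinality constraint, step 1 therefore takes the $K$ largest increments $(r_i-\tau)(\hat v_i(x+1)-\hat v_i(x))$ among products with $r_i>\tau$. The next lemma shows that a correct guess is accepted.

**Lemma 3.** *If $2\mu\tau\le F^*$, then some feasible $c$ has $G_\tau(c)\ge\tau$.*

*Proof.* Take a feasible $c$ and $q\in P(v)$ with $\mu q\le c$ and $\mu\sum_ir_iq_i=F^*$. If $q_i>0$, then

$$\frac1{\hat v_i(c_i)}=\frac1{v_i}+\frac\mu{c_i}\le\frac{q_0+1}{q_i}.$$

Hence $\hat v_i(c_i)\ge q_i/(1+q_0)$ for all $i$, and

$$G_\tau(c)\ge\frac{\sum_i(r_i-\tau)q_i}{1+q_0}\ge\frac{2\tau-\tau(1-q_0)}{1+q_0}=\tau.\qquad∎$$

### 3.2. Expected Sales and the Overall Performance Guarantee

Fix any inventory $c$. Let $s_i$ be the expected sales of product $i$, and let $s_0$ be the expected number of no-purchases. Then $s_0+\sum_{i\ge1}s_i=\mu$.

**Lemma 4.** *For every product $i$, $\ s_i\ge\hat v_i(c_i)\,s_0$.*

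*Proof.* We may assume $c_i\ge1$. Run the process with infinitely many customers, independently of $T$. Let $S_t$ be the set seen by customer $t$, and let $\sigma$ be the index of the customer who buys the last unit of $i$.

For $t\le\sigma$ we have $\phi(0,S_t)=\phi(i,S_t)/v_i$. For $t>\sigma$ we use $\phi(0,S_t)\le1$. Summing over $t\le T$ and taking expectations gives the first inequality in

$$s_0\le\frac{s_i}{v_i}+\mathbb E[(T-\sigma)^+]\le\frac{s_i}{v_i}+\mu\,\mathbb P(T\ge\sigma)\le\frac{s_i}{v_i}+\frac{\mu s_i}{c_i}.\tag{4}$$

The second is (1), applied conditionally on $\sigma$. The third holds because all $c_i$ units are sold when $T\ge\sigma$. The right side equals $s_i/\hat v_i(c_i)$. ∎

*Proof of Theorem 1(i), cardinality constraint.* Suppose $c$ stocks only products priced above $\tau$. By Lemma 4, its expected revenue is

$$\tau(\mu-s_0)+\sum_{i\ge1}(r_i-\tau)s_i\ \ge\ \tau(\mu-s_0)+s_0G_\tau(c)\ \ge\ \mu\min\{\tau,G_\tau(c)\}.\tag{5}$$

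So the inventory of an accepted guess $Z$ earns at least $\mu\tau=Z/2$. By Lemma 3, the largest accepted guess is at least $(1-\epsilon)F^*$. Lemma 2 completes the proof. ∎

**Runtime.** The $K$ largest entries of $n$ sorted sequences can be located in $O(n\log K)$ operations (Frederickson and Johnson 1982). Algorithm 1 thus uses $O(\frac n\epsilon\log n\log K)$ operations, with logarithms read as at least $1$. This is within the bound for the faster of the two DA algorithms of SUS. Section 5.1 gives a polynomial implementation that needs no cited result.

## 4. Dynamic Assortment with Personalization

### 4.1. A Comparison Lemma for One Class

Write $w^{\le i}$ for the vector $w$ with all coordinates after $i$ set to zero. The lemma says that the revenue gap to any other vector is covered by separate raises of these prefixes.

**Lemma 5.** *Let $0\le w,w^*\le v$, and suppose that $R(w^{\le0})\le R(w^{\le1})\le\dots\le R(w^{\le n})$. Then for each $i$ there is a raise of coordinate $i$ of $w^{\le i}$, keeping that coordinate at most $v_i$, such that the sizes satisfy $z_i\le q_i(w^*)$ and*

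$$R(w^*)\le R(w)+\sum_iz_i\bigl(r_i-R(w^{\le i})\bigr).$$

*Proof.* Cut off the vector $\max\{w,w^*\}$ at the point where its total reaches $|w^*|$. This gives an index $\ell$ and a vector $u$ with $|u|=|w^*|$ and

$$u_i=\max\{w_i,w_i^*\}\ \ (i<\ell),\qquad 0\le u_\ell\le\max\{w_\ell,w^*_\ell\},\qquad u_i=0\ \ (i>\ell).$$

Put $W=1+|w^*|$. Since prices are sorted,

$$R(u)-R(w^*)=\frac1W\sum_i(r_i-r_\ell)(u_i-w_i^*)\ge0.$$

Write $u=x+d$ with $x=\min\{u,w\}$, and set $z_i=d_i/W$. Since $d_i\le w_i^*$, we have $z_i\le q_i(w^*)$.

The vector $x$ lies between $w^{\le\ell-1}$ and $w^{\le\ell}$. By (2), $R$ is monotone along this segment, so

$$R(w^{\le\ell-1})\le R(x)\le R(w^{\le\ell})\le R(w).$$

If $d_i>0$, then either $i<\ell$, or $i=\ell$ and $x=w^{\le\ell}$. In both cases $R(x)\ge R(w^{\le i})$. Now (2) gives

$$R(w^*)\le R(u)=R(x)+\sum_iz_i\bigl(r_i-R(x)\bigr)\le R(w)+\sum_iz_i\bigl(r_i-R(w^{\le i})\bigr).$$

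It remains to exhibit the raises. If $d_i>0$, then $w^{\le i}+d_ie_i\le u\le v$. So the raise by $d_i$ is allowed and has size at least $d_i/W=z_i$. Some raise by at most $d_i$ therefore has size exactly $z_i$. ∎

### 4.2. A Threshold Algorithm on Weights

**Algorithm 2** (with threshold $\theta>0$). Start with $c=0$ and $w^a=0$ for every class. For $i=1,\dots,n$:

1. For $x\ge0$, let
$$g_i(x)=\max\Bigl\{\sum_a\pi_a\lambda_az_a\bigl(r_i-R(w^a)\bigr):\ \sum_a\lambda_az_a\le x,\ \ 0\le z_a\le\frac{v_i^a}{1+|w^a|+v_i^a}\Bigr\}.$$
2. Let $c_i$ be the least integer $x\ge0$ with $g_i(x+1)-g_i(x)<\theta b_i$. If that many units do not fit in the remaining budget, take as many as fit and call product $i$ *blocked*.
3. Raise each $w_i^a$ from zero, using the sizes $z_a$ of an optimal solution for $g_i(c_i)$.

By Section 2.2, $g_i(x)$ is the largest gain in value obtainable by choosing the weights of product $i$ so that its planned sales are at most $x$. It is the value of a fractional knapsack problem, so it is concave, and $g_i(0)=0$. It is constant for $x\ge H$, so step 2 is well defined.

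Later raises never increase the planned sales of earlier products. The output is therefore a plan for $c$, and its value $F$ satisfies

$$F=\sum_ig_i(c_i)\ge\theta\sum_ib_ic_i.\tag{6}$$

**Lemma 6.** *If no product is blocked, then $F^*\le F+\theta B$.*

*Proof.* Let $c^*$ and $(w^{*a})$ attain $F^*$, and let $(w^a)$ be the output. After product $i$ is processed, class $a$ has the weights $(w^a)^{\le i}$. An optimal knapsack solution has $z_a=0$ whenever its coefficient is negative, so the revenue of each class never falls during the scan. Lemma 5 thus applies to $w^a$ and $w^{*a}$. It gives sizes $z_i^a$ with

$$F^*\le F+\sum_i\Delta_i,\qquad\text{where }\ \Delta_i=\sum_a\pi_a\lambda_az_i^a\Bigl(r_i-R\bigl((w^a)^{\le i}\bigr)\Bigr).$$

Fix $i$, and apply the raises of sizes $z_i^a$ to the state reached just after product $i$ is processed. They change only the weights of product $i$, and they add $\Delta_i$ to the value. They add at most $\sum_a\lambda_aq_i(w^{*a})\le c_i^*$ to the planned sales of $i$. Hence

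$$g_i(c_i)+\Delta_i\le g_i(c_i+c_i^*)\le g_i(c_i)+\theta b_ic_i^*,$$

where the second inequality follows from concavity and the rule in step 2. Summing over $i$ gives $\sum_i\Delta_i\le\theta B$. ∎

### 4.3. The Online Policy and the Overall Performance Guarantee

Given a plan, serve customer $t$ of type $k$ as follows. Use Lemma 1 to draw an assortment with purchase probabilities $q(w^{(t,k)})$, and show the products in it that are still in stock.

**Lemma 7.** *For every distribution of $T$, this policy earns at least $1-\frac1e$ times the value of the plan.*

*Proof.* Products with $c_i=0$ contribute nothing to the value. Fix a product with $c_i\ge1$, and let $p_t=\sum_k\lambda_{kt}\,q_i(w^{(t,k)})$. Run the policy for $H$ customers, and let $X_t$ be the stock of $i$ after customer $t$.

Removing other products from an assortment cannot lower the purchase probability of $i$. Therefore

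$$\mathbb E[X_t]\le\mathbb E[X_{t-1}]-p_t\,\mathbb P(X_{t-1}>0)\le(1-p_t/c_i)\,\mathbb E[X_{t-1}].$$

Fix $h\le H$ and put $y=\sum_{t\le h}p_t$, which is at most $c_i$ by (3). The expected sales of $i$ to the first $h$ customers are

$$c_i-\mathbb E[X_h]\ge c_i\bigl(1-e^{-y/c_i}\bigr)\ge\Bigl(1-\frac1e\Bigr)y.$$

Averaging over $h=T$ gives expected sales of at least $(1-\frac1e)\sum_t\mathbb P(T\ge t)\,p_t$. Multiply by $r_i$ and sum over $i$. ∎

*Proof of Theorem 1(ii), cardinality constraint.* Run Algorithm 2 with $\theta=Z/(2K)$ for each guess $Z$, and keep the plan of largest value. Consider a correct guess.

If some product is blocked, then $K$ units are stocked, and (6) gives $F\ge Z/2$. Otherwise Lemma 6 gives $F\ge F^*-Z/2\ge Z/2$. Lemmas 7 and 2 complete the proof. ∎

**Runtime.** For each guess and each product, the algorithm sorts at most $mH$ classes and finds $c_i$ by binary search. Periods with the same value of $\mathbb P(T\ge t)$ can be merged, because each $P(v^a)$ is convex. For deterministic $T$, this leaves at most $m$ classes.

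## 5. Extensions

### 5.1. Budget Constraints

*Proof of Theorem 1(i), budget constraint.* We replace the maximization in Algorithm 1 by the usual knapsack dynamic program. Let $\delta=\epsilon\tau/n$. For each product $i$ and each *level* $j\in\{0,\dots,\lceil n/\epsilon\rceil\}$, find the least integer $c_i\ge0$, if there is one, with $(r_i-\tau)^+\hat v_i(c_i)\ge j\delta$. After clearing the denominator, this is a linear inequality in $c_i$.

A dynamic program over products and level sums finds the cheapest choice of one level per product with sum at least $n/\epsilon-n$. It takes $O(n^3/\epsilon^2)$ operations. Accept the guess if such a choice exists and costs at most $B$.

An accepted inventory has $G_\tau(c)\ge(1-\epsilon)\tau$ and stocks only products priced above $\tau$. By (5), it earns at least $(1-\epsilon)Z/2$.

For a correct guess, take the inventory of Lemma 3 and round each term of $G_\tau$ down to a level. Either some term reaches the top level, or each term loses less than $\delta$. In both cases the levels sum to at least $n/\epsilon-n$, so the guess is accepted. The output thus earns at least $(1-\epsilon)^2F^*/2\ge(\frac12-\epsilon)\,\mathrm{OPT}$. ∎

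*Proof of Theorem 1(ii), budget constraint.* Run Algorithm 2 with $\theta=2Z/(3B)$ for each guess. Keep the best among the resulting plans and the single-product plan of value $L$. Consider a correct guess.

If no product is blocked, Lemma 6 gives $F\ge F^*-2Z/3\ge Z/3$.

Suppose product $i$ is blocked. Then $\theta b_i\le g_i(c_i+1)-g_i(c_i)\le g_i(1)\le L$. The last inequality holds because the sizes attaining $g_i(1)$ are valid purchase probabilities in a plan for one unit of product $i$ alone. With (6), we get

$$F+L\ge\theta\Bigl(\sum_jb_jc_j+b_i\Bigr)>\theta B=\frac{2Z}3.$$

In both cases $\max\{F,L\}\ge Z/3$. Lemmas 7 and 2 complete the proof. ∎

### 5.2. Unbounded Horizons and a Clairvoyant Benchmark

If $T$ is unbounded in DAP, we truncate it as SUS do, and measure running time in terms of the truncation point $H$. No policy earns more than $\bar R=B\max_ir_i/b_i$. Choose $H$ with $\bar R\,\mathbb P(T>H)\le\epsilon L$, where $L$ and $F^*$ now refer to the horizon $\min\{T,H\}$. Since $L$ is nondecreasing in $H$, such an $H$ exists whenever $\mathrm{OPT}>0$. Then $\mathrm{OPT}\le F^*+\epsilon L\le(1+\epsilon)F^*$, and Theorem 1(ii) follows after rescaling $\epsilon$.

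**Remark.** The proofs of SUS give the factors $\frac14$ and $\frac16$ even against a relaxation that knows $T$. Algorithm 2 recovers this too. Use classes $(h,k)$ with mass $\sum_{t\le h}\lambda_{kt}$ and multiplier $\mathbb P(T=h)$, and impose (3) separately for each $h$. Then $g_i$ is a sum of fractional knapsack values, one for each $h$. The proofs of the factors $\frac12$ and $\frac13$ for the value of the plan are unchanged.

Now show each customer a revenue-maximizing subset of the products in stock (Golrezaei et al. 2014). Given $T=h$, let $y_i\le c_i$ be the planned sales of $i$ for horizon $h$, and let $\beta_i$ be the probability that $i$ sells out. Each customer yields at least what sampling from that plan would yield with the same stock. So the revenue is at least $\sum_ir_iy_i(1-\beta_i)$. It is also at least $\sum_ir_ic_i\beta_i$. Adding the two bounds and averaging over $h$ shows that the policy earns at least half the value of the plan.

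## 6. Conclusion

The approximation guarantees of SUS follow from two facts about MNL weights: inequality (4) for DA, and Lemma 5 for DAP. Their structural results on the fluid process and the linear program keep their independent interest, and we have not reproved them. For DA, the distribution of $T$ enters our proof only through (1). An extension to arbitrary distributions would need another way to control the demand that arrives after a stockout.

## References

Aouad A, Levi R, Segev D (2018) Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences. *Operations Research* 66(5).

Aouad A, Ma W (2022) A nonparametric framework for online stochastic matching with correlated arrivals. Preprint.

Badanidiyuru A, Mirzasoleiman B, Karbasi A, Krause A (2014) Streaming submodular maximization: Massive data summarization on the fly. *Proceedings of KDD*.

Bai Y, El Housni O, Jin B, Rusmevichientong P, Topaloglu H, Williamson DP (2023) Fluid approximations for revenue management under high-variance demand. *Management Science* 69(7).

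Bai Y, El Housni O, Rusmevichientong P, Topaloglu H (2025) Coordinated inventory stocking and assortment customization. *Operations Research*.

Désir A, Goyal V, Segev D, Ye C (2020) Constrained assortment optimization under the Markov chain-based choice model. *Management Science* 66(2).

El Housni O, Hennebelle U (2026) A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

Feldman J, Huang Y, Zhang H (2026) Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Frederickson GN, Johnson DB (1982) The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* 24(2).

Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1).

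Golrezaei N, Nazerzadeh H, Rusmevichientong P (2014) Real-time optimization of personalized assortments. *Management Science* 60(6).

Goyal V, Humair S, Papadigenopoulos O, Zeevi A (2023) MNL-Prophet: Sequential assortment selection under uncertainty. arXiv:2308.05207.

Ma W, Simchi-Levi D, Zhao J (2021) Dynamic pricing (and assortment) under a static calendar. *Management Science* 67(4).

Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4).

Sun S, Udwani R (2026) Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun S, Udwani R, Shen ZJM (2024) A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604. Extended abstract in *Proceedings of EC 2025*.

Topaloglu H (2013) Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management* 22(5).

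Udwani R (2025) Submodular order functions and assortment optimization. *Management Science*. arXiv:2107.02743.

Zuo et al. (2026a, 2026b) As cited in Section 1.2 of Sun and Udwani (2026).
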